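# Homophily in the network Poisson model when edge directions are not recorded

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weighted directed network is often reported only through the total weight exchanged by each pair of nodes. We ask what these totals reveal about homophily in the network Poisson model of Xu and Wang (2021). For an attribute with three levels, the homophily coefficient is identified at all parameter values if and only if the covariate is, up to sign, a metric. For metric covariates the minimax rate is $m^{-1/2}$, where $m$ is the order of the total weight, just as when directions are observed. For a binary attribute the coefficient is not identified in general. If the sender–receiver imbalance has standard deviation at least $\tau$ within one class, its minimax rate on $n$ nodes is
$$\min\{1,\ \tau^{-2}m^{-1/2}+n\tau^{-4}m^{-3/2}\}.$$
For fixed $\tau$, consistent estimation is therefore possible exactly when $m/n^{2/3}\to\infty$. We also find the minimax rate for the imbalances, which require $m/n\to\infty$. The rates hold for all $1\le m\le n^2$, with no logarithmic gaps.

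## 1 Introduction

### 1.1 Background

Models with node-specific parameters are a standard way to separate degree heterogeneity from homophily. They include the $\beta$-model [Chatterjee et al. (2011)], its version with covariates [Graham (2017)] and its directed version [Yan et al. (2019)]. Xu and Wang (2021) pointed out that reducing counts to binary edges may lose information. They proposed a Poisson model for directed counts and used it to study the effects of department, gender and seniority on the Enron emails. Estimators for directed counts that eliminate the node parameters are given by Jochmans (2017) and, allowing sparsity, by Resende et al. (2025).

A second reduction is just as common: the two directions are added, as with total trade between countries or total calls between people. A sum of independent Poisson variables is Poisson, so it is tempting to analyze the totals with an undirected Poisson model such as that of Wang et al. (2022). However, the mean of the sum does not have the form that model assumes. In the trade literature, Baldwin and Taglioni (2006) noticed the resulting gap between the arithmetic and geometric means of the two flows and called it the silver medal mistake. Their remedy requires both flows. To our knowledge, it has not been asked what can be learned when only the totals exist.

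The totals turn out to follow a model with one interactive node effect, so the closest statistical theory is that of factor models. Chen et al. (2021) treat nonlinear models with dense data and strong factors. Moon and Weidner (2017) allow low-rank regressors when they are separated from the factors. Zhu (2019) and Armstrong et al. (2022) allow weak factors in linear models, and obtain the parametric rate for regressors with a high-rank component. These results do not cover our problem. A covariate built from a categorical attribute has low rank, the factor may be weak or aligned with it, and most nodes may be isolated.

### 1.2 The Model

In the network Poisson model the weights $a_{ij}$, $1\le i\ne j\le n$, are independent Poisson variables with means $\exp(\mu+\alpha_i+\beta_j+Z_{ij}^\top\gamma)$. We take symmetric covariates $Z_{ij}=Z_{ji}\in\mathbb R^p$. When a covariate is a distance, homophily corresponds to a negative coefficient.

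We observe the covariates and the matrix $W$ with entries $w_{ij}=a_{ij}+a_{ji}$ and $w_{ii}=0$. Put
$$\rho=e^\mu,\qquad x_i=\rho^{1/2}e^{\alpha_i},\qquad y_i=\rho^{1/2}e^{\beta_i},\qquad L=xy^\top+yx^\top,$$
and call $\delta_i=(\alpha_i-\beta_i)/2$ the *imbalance* of node $i$. The variables $w_{ij}$, $i<j$, are independent Poisson, and $\Lambda=\mathbb EW$ has off-diagonal entries
$$\Lambda_{ij}=L_{ij}e^{Z_{ij}^\top\gamma}=2(x_iy_ix_jy_j)^{1/2}\cosh(\delta_i-\delta_j)\,e^{Z_{ij}^\top\gamma}.\tag{1}$$
The hyperbolic cosine favors pairs with different imbalances, so it imitates heterophily. Our question is when it can be told apart from the covariate effect.

We write $d=n\rho$ and $m=n^2\rho$ for the orders of a degree and of the total weight. The table summarizes the answer when the standard deviations of $\delta$ in Theorems 3 and 4 are of constant order.

| Target | Minimax rate from $W$ | Consistency is possible iff |
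|---|---|---|
| $\gamma$, metric with three or more levels | $m^{-1/2}$ | $m\to\infty$ |
| $\gamma$, binary attribute | $\min\{1,\ m^{-1/2}+nm^{-3/2}\}$ | $m/n^{2/3}\to\infty$ |
| $\delta$, up to shift and sign | $\min\{1,\ d^{-1/2}\}$ | $m/n\to\infty$ |

The first row needs no variation in $\delta$. Identification there comes from the triangle inequality, which we show is also necessary for three levels.

Section 2 defines the estimators, and Section 3 states the theorems. Section 4 works out two examples, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Estimation

### 2.1 Three classes

For a symmetric $3\times3$ matrix $M$ with positive entries, define
$$\psi(M)=\lambda_{\max}\left[\left(\frac{M_{ab}M_{11}}{M_{a1}M_{1b}}-1\right)_{a,b\in\{2,3\}}\right].\tag{2}$$
If $M_{ab}=c_ac_b\cosh(\bar\delta_a-\bar\delta_b)$, the $2\times2$ matrix in (2) is $-\eta\eta^\top$ with $\eta_a=\tanh(\bar\delta_a-\bar\delta_1)$. Hence $\psi(M)=0$.

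This form survives aggregation. Let $A_1,A_2,A_3$ be disjoint sets of nodes, and let $\bar x_a,\bar y_a$ be the sums of $x_i,y_i$ over $A_a$. The block sums of $L$ are $\bar x_a\bar y_b+\bar x_b\bar y_a$, which have the above form with $\bar\delta_a=\frac12\log(\bar x_a/\bar y_a)$.

For each coordinate $k\le p$ we choose three sets $A^k_1,A^k_2,A^k_3$, as in Assumption 2 below. Given a bound $B$ on the parameters, define
$$\widehat M^k_{ab}(g)=\sum_{i\in A^k_a,\ j\in A^k_b,\ i\ne j}w_{ij}e^{-Z_{ij}^\top g},\qquad \widehat\gamma\in\operatorname*{argmin}_{g\in[-B,B]^p}\ \max_k|\psi(\widehat M^k(g))|.\tag{3}$$
We set $\widehat\gamma=0$ if some block contains no edge. No node parameter is estimated. Rank restrictions of this kind are classical in factor analysis [Anderson and Rubin (1956)].

There is a closed form when $p=1$ and $Z_{ij}$ indicates that $i$ and $j$ lie in different classes. Let $u_a$ be the indicator vector of $A_a$, and put $T_{ab}=u_a^\top Wu_b$ and $N_{ab}=T_{ab}/(T_{aa}T_{bb})^{1/2}$. The matrix in (2) is congruent to a Schur complement of $M$, so $\psi(M)=0$ exactly when the middle eigenvalue $\lambda_2(M)$ vanishes. Therefore
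$$\widehat\gamma=\log\{1-\lambda_2(N)\}\tag{4}$$
whenever this value lies in $[-B,B]$.

### 2.2 Two classes

Suppose that $Z_{ij}=0$ within each of two classes $A_1,A_2$, and that $Z_{ij}=z$ between them. To estimate $\varphi=z^\top\gamma$, we replace the missing third class by a contrast within $A_1$ learned from the data. For a symmetric matrix $U$, let
$$S_U(v,v')=\frac{(v^\top Uu_1)(u_1^\top Uv')}{u_1^\top Uu_1}-v^\top Uv'.$$

Assign each unit of weight to one of two networks by a fair coin, and let $W',W''$ be twice their adjacency matrices. These matrices are independent, and both have mean $\Lambda$. Let $f_i=S_{W'}(e_i,u_2)$ for $i\in A_1$, where $e_i$ is a coordinate vector, and let $f_i=0$ otherwise. Put $v=f/\|f\|$, with $v=0$ if $f=0$. Define
$$\widehat\varphi=\frac12\log\left[\frac1{T_{22}}\left\{\frac{T_{12}^2}{T_{11}}-\frac{S_{W''}(v,u_2)^2}{|S_{W''}(v,v)|+T_{11}^{1/2}/n}\right\}\right].\tag{5}$$
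The argument of the logarithm is truncated to $[e^{-2B\|z\|_1},e^{2B\|z\|_1}]$. We set $\widehat\varphi=0$ if a denominator vanishes.

## 3 Theoretical Properties

*Notations.* We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. For a node set $A$, let $\mathrm{sd}_A(\delta)^2=\min_{c}|A|^{-1}\sum_{i\in A}(\delta_i-c)^2$. We omit $A$ when it contains all nodes. Theorems 2–4 use the following assumption.

**Assumption 1.** The numbers $p$, $q$ and $B\ge1$ are fixed, $\|Z_{ij}\|_1\le q$, and $n^{-2}\le\rho\le1$. The parameter $\theta=(\alpha,\beta,\gamma)$ lies in $\Theta=[-B,B]^{2n+p}$.

In those theorems $n$ is sufficiently large. The constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O_p$, do not depend on $n,\rho,\tau$ or $\theta$. We call $r$ the *minimax rate* on a parameter set if some estimator has error $O_p(r)$ uniformly on that set, while every estimator has error at least $cr$ with probability at least $1/4$ at some point of it. Randomized estimators are allowed.

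### 3.1 Identification

Here $p=1$ and the parameters are unrestricted. The nodes are partitioned into classes of at least four nodes, and $Z_{ij}=D_{ab}$ for $i\in A_a$, $j\in A_b$. We assume $D_{aa}=0$. This loses nothing, because the node parameters absorb $(D_{aa}+D_{bb})/2$.

We say that $\gamma$ is *identified at* $\theta$ if every $\theta'$ with the same $\Lambda$ has $\gamma'=\gamma$. A class is *varied* if it contains four distinct nodes $i,i',j,j'$ with $\delta_i\ne\delta_{i'}$ and $\delta_j\ne\delta_{j'}$.

**Theorem 1.**

*(a) With three classes, $\gamma$ is identified at every $\theta$ if and only if $D$ or $-D$ is a metric on $\{1,2,3\}$.*

*(b) With two classes and $D_{12}=1$, $\gamma$ is identified if some class is varied. If $\delta$ equals a constant $\bar\delta_a$ on each class $A_a$, the coefficients compatible with $\Lambda$ form the half-line $(-\infty,\ \gamma+\log\cosh(\bar\delta_1-\bar\delta_2)]$.*

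**Remark 1.** Let a real attribute $X_i$ take three values. The coefficients of $|X_i-X_j|$ and of $1\{X_i\ne X_j\}$ are always identified. Those of $(X_i-X_j)^2$ and of $X_iX_j$ are not, because squared distances on a line violate the triangle inequality. With directions, all four are identified.

### 3.2 Minimax rates for $\gamma$

**Assumption 2.** There are constants $c_0,D_0>0$ with the following property. For each $k\le p$ there are disjoint sets $A_1^k,A_2^k,A_3^k$ of at least $c_0n$ nodes, and a metric $D^k$ on $\{1,2,3\}$ with nonzero distances in $[D_0,q]$, such that
$$\|Z_{ij}-D^k_{ab}e_k\|_1\le\epsilon_0\qquad(i\in A_a^k,\ j\in A_b^k,\ i\ne j).$$
Here $\epsilon_0>0$ depends only on $B,q,D_0$ and is fixed in Lemma 3. The sets are labeled so that $D_{23}^k$ is the largest distance.

The assumption asks for three groups that differ essentially only in the $k$th attribute. It covers continuous attributes. For example, let $Z_{ijk}=|X_{ik}-X_{jk}|$, with the $X_i$ sampled from a positive density on the unit cube. With probability tending to one, we can use small neighborhoods of three points that differ only in coordinate $k$.

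**Theorem 2.** *Under Assumptions 1 and 2, the estimator (3) satisfies $\|\widehat\gamma-\gamma\|_\infty=O_p(m^{-1/2})$. This is the minimax rate on $\Theta$, and it remains so if the directions are observed.*

**Remark 2.** In the setting of (4), let $\rho\to0$ and $m\to\infty$, with $\gamma\in(-B,B)$ fixed. Suppose that $\bar x_a/m^{1/2}$ and $\bar y_a/m^{1/2}$ converge. The six totals $T_{ab}$ are independent and asymptotically normal, and the absence of loops changes their means by a relative $O(1/n)=o(m^{-1/2})$. Unless the three limits of $\bar\delta_a$ all coincide, the limiting middle eigenvalue is simple. The delta method then shows that $m^{1/2}(\widehat\gamma-\gamma)$ is asymptotically normal with mean zero.

For a binary attribute, Theorem 1 shows that some variation of $\delta$ within a class is needed. The next theorem gives the exact dependence on that variation.

**Theorem 3.** *Let Assumption 1 hold. Let $A_1,A_2$ be disjoint sets of at least $c_0n$ nodes, with $Z_{ij}=0$ within each set and $Z_{ij}=z$ between them. For $0<\tau\le1/4$, put*
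$$\Theta_\tau=\{\theta\in\Theta:\mathrm{sd}_{A_1}(\delta)\ge\tau\},\qquad r=\min\left\{1,\ \frac1{\tau^2m^{1/2}}+\frac{n}{\tau^4m^{3/2}}\right\}.$$

*(a) The estimator (5), which uses neither $\tau$ nor $\rho$, satisfies $|\widehat\varphi-z^\top\gamma|=O_p(r)$ uniformly on $\Theta_\tau$.*

*(b) Suppose that $z=e_k$ and $Z_{ijk}=1\{X_i\ne X_j\}$ for a binary attribute $X$. Then $r$ is the minimax rate for $\gamma_k$ on $\Theta_\tau$.*

**Remark 3.** The two terms of $r$ cross at $d\tau^2=1$. For fixed $\tau$, the rate tends to zero exactly when $nd^3\to\infty$. This quantity is the order of the number of paths with three edges, and it appears as a path count in the proof of the lower bound.

### 3.3 Minimax rate for the imbalances

Given $w_{ij}$, the count $a_{ij}$ is binomial with log-odds $2(\delta_i-\delta_j)$, so $\delta$ determines the law of the lost directions. Shifting $\delta$ or reversing all edges leaves (1) unchanged. We therefore use the loss $\min_\pm\mathrm{sd}(\widehat\delta\pm\delta)$.

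**Theorem 4.** *Under Assumptions 1 and 2, for $0<\tau\le1/4$, the minimax rate for $\delta$ on $\{\theta\in\Theta:\tau\le\mathrm{sd}(\delta)\le2\tau\}$ is $\min\{\tau,\ \tau^{-1}d^{-1/2}\}$.*

The rate changes at $d\tau^4\asymp1$, which corresponds to the reconstruction threshold in block models [Mossel et al. (2015)]. Theorems 2 and 3 show that homophily can be estimated far below this scale, even though the imbalances that confound it cannot.

## 4 Numerical Examples

The following calculations are exact and concern population means. In both, $\alpha_i+\beta_i=0$, the covariate is the mismatch indicator, and $e^\gamma=3/5$.

First take two classes whose imbalances differ by $\log3$. The directed means are $\rho$ within classes, and $9\rho/5$ and $\rho/5$ between them. Every $w_{ij}$ has mean $2\rho$, so $W$ has the same law as in a completely homogeneous network. More generally, with two classes the ratio $T_{12}/(T_{11}T_{22})^{1/2}$ estimates $e^\gamma\cosh(\bar\delta_1-\bar\delta_2)$, so its limit can only understate homophily.

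Now take three classes with imbalances $-\log3$, $0$ and $\log3$. The means of $w_{ij}/(2\rho)$ by class are
$$\begin{pmatrix}1&1&41/15\\1&1&1\\41/15&1&1\end{pmatrix}.$$
No pair of classes looks homophilous, and one pair looks strongly heterophilous. The eigenvalues are $13/3$, $2/5$ and $-26/15$. Formula (4) gives $\log(1-2/5)$, which is the true coefficient.

## 5 Discussion

The cost of discarding directions depends on the attribute. In a design like the Enron one, the department coefficient keeps the rate $m^{-1/2}$: one applies Theorem 2 to the subnetwork of a single gender and seniority. The gender and seniority coefficients fall under Theorem 3.

The upper bound in Theorem 2 uses only the means (1), independence across pairs, and $\mathrm{Var}(w_{ij})\lesssim\rho$. It therefore allows any dependence between $a_{ij}$ and $a_{ji}$ that keeps their Poisson marginals.

We have assumed bounded node parameters and have not sought optimal constants. We have not classified nonmetric covariates with more than three levels. The estimator used for Theorem 4 involves an exhaustive search and serves only to establish the rate.

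## 6 Appendix: Proofs for theorems

For product Poisson laws $P,P'$ with means $(\lambda_e),(\lambda_e')$, we use
$$\mathrm{KL}(P\|P')\le\log\{1+\chi^2(P\|P')\}=\sum_e(\lambda_e-\lambda'_e)^2/\lambda'_e.\tag{6}$$
The two-point method, the inequalities of Pinsker and Fano, and the Varshamov–Gilbert bound are used as in Tsybakov (2009, Chapter 2).

A symmetric $3\times3$ matrix $D$ with zero diagonal can be written uniquely as $D_{ab}=\ell_a+\ell_b$ for $a\ne b$. It is a metric exactly when all $\ell_a\ge0$ and at least two are positive.

**Lemma 1.** *Let $M_{ab}=c_ac_b\cosh(\bar\delta_a-\bar\delta_b)e^{hD_{ab}}$ with $c_a>0$, and put $\eta_a=\tanh(\bar\delta_a-\bar\delta_1)$ for $a=2,3$. The matrix in (2) is*
$$\Psi(h,\eta)=(e^{-2h\ell_1}-1)\mathbf 1\mathbf 1^\top+e^{-2h\ell_1}\Big[-\eta\eta^\top+\mathrm{diag}\{(1-\eta_a^2)(e^{-2h\ell_a}-1)\}\Big].\tag{7}$$
*Let $F(h,\eta)$ be its largest eigenvalue. If $\ell_1\ge0$ and $\ell_2,\ell_3>0$, then*
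$$|F(h,\eta)|\ge e^{-2h\ell_1}\min_{a=2,3}(1-\eta_a^2)|e^{-2h\ell_a}-1|.\tag{8}$$

*Proof.* The addition formula gives
$$\frac{M_{ab}M_{11}}{M_{a1}M_{1b}}=(1-\eta_a\eta_b)e^{h(D_{ab}-D_{a1}-D_{1b})},$$
which is (7). For $h>0$, all three terms in (7) are negative semidefinite, and the diagonal term gives (8). For $h<0$, evaluate the quadratic form at a unit vector orthogonal to $\eta$. The first term is nonnegative, the second vanishes, and the third gives (8). ∎

**Lemma 2.** *Let $u$ be the indicator of a nonempty node set. Put $\delta_0=\frac12\log(x^\top u/y^\top u)$ and*
$$s_i=(2x_iy_i)^{1/2}\cosh(\delta_i-\delta_0),\qquad t_i=(2x_iy_i)^{1/2}\sinh(\delta_i-\delta_0).$$
*Then $L=ss^\top-tt^\top$, $t^\top u=0$ and $s=Lu/(u^\top Lu)^{1/2}$.*

*Proof.* We have $s=(e^{-\delta_0}x+e^{\delta_0}y)/\sqrt2$ and $t=(e^{-\delta_0}x-e^{\delta_0}y)/\sqrt2$. This gives the first two claims, and they imply the third. ∎

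### 6.1 Proof of Theorem 1

For disjoint pairs $I,J$ in one class,
$$\Lambda_{IJ}=L_{IJ}=[x_I,y_I][y_J,x_J]^\top.$$
This matrix is nonsingular exactly when $\delta$ is nonconstant on both pairs. Thus $\Lambda$ determines which classes are varied. If $A_a$ is varied, choose such pairs $I,J$. For distinct $k,l$ in another class $A_b$, the factorization $L=[x,y][y,x]^\top$ gives
$$\Lambda_{kJ}\Lambda_{IJ}^{-1}\Lambda_{Il}=e^{2\gamma D_{ab}}\Lambda_{kl}.$$
Hence $\gamma$ is identified if $D_{ab}\ne0$.

In a class that is not varied, $\delta$ is constant apart from at most one node. To see this, order the values, and pair the smallest with the second largest and the second smallest with the largest. One of these two disjoint pairs must have equal values.

Suppose that no class is varied and that $\theta,\theta'$ give the same $\Lambda$. Each class $A_a$ then contains two nodes $i_a,j_a$ with a common value $\bar\delta_a$ of $\delta$ and a common value $\bar\delta'_a$ of $\delta'$. Compute $\Lambda_{i_aj_b}\Lambda_{i_bj_a}/(\Lambda_{i_aj_a}\Lambda_{i_bj_b})$ under both parameters and take square roots. With $h=\gamma-\gamma'$, this gives
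$$\cosh(\bar\delta_a-\bar\delta_b)e^{hD_{ab}}=\cosh(\bar\delta'_a-\bar\delta'_b)\quad\text{for all }a,b.\tag{9}$$
Conversely, a solution of (9) gives two parameters with the same $\Lambda$. Take the imbalances constant on classes and keep $\alpha_i+\beta_i$ unchanged.

With two classes, (9) has a solution $\bar\delta'$ exactly when $e^h\cosh(\bar\delta_1-\bar\delta_2)\ge1$. This proves (b).

With three classes, (9) has a solution $\bar\delta'$ exactly when $F(h,\eta)=0$. Necessity was shown after (2). For sufficiency, $F=0$ implies $\Psi=-\eta'\eta'^\top$, and $|\eta_a'|<1$ because $\Psi_{aa}>-1$. Set $\bar\delta'_1=0$ and $\bar\delta'_a=\operatorname{artanh}\eta_a'$. The ratios in (2) determine a symmetric matrix with positive entries and unit diagonal, so (9) follows.

If $D$ is a metric, label the classes so that $\ell_1$ is smallest. Then (8) forces $h=0$. The case of $-D$ follows by changing the sign of $\gamma$.

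If neither is a metric, there are two cases. In the first, at most one $\ell_a$ is nonzero, and we label the classes so that $\ell_1=\ell_3=0$. For $\eta=(1/2,0)$, we get $\Psi=\mathrm{diag}(\frac34e^{-2h\ell_2}-1,\ 0)$. Thus $F=0$ for all small $h$, and identification fails.

In the second case, the $\ell_a$ take both signs. For $\eta\ne0$, the eigenvalue $F(0,\eta)=0$ is simple, with eigenvector $(\eta_3,-\eta_2)$. Therefore
$$\partial_hF(0,\eta)=-\frac{2}{\|\eta\|^2}\Big\{\ell_1(\eta_2-\eta_3)^2+\ell_2(1-\eta_2^2)\eta_3^2+\ell_3(1-\eta_3^2)\eta_2^2\Big\}.$$
Take $\eta$ equal to $(1-\epsilon,-1+\epsilon)$, $(1-\epsilon,1-\epsilon^2)$ or $(1-\epsilon^2,1-\epsilon)$. As $\epsilon\downarrow0$, the coefficient of $\ell_1$, $\ell_2$ or $\ell_3$, respectively, dominates the other two. So the derivative takes both signs. For some small $h>0$, the continuous function $F(h,\cdot)$ then takes both signs on $(-1,1)^2$ and has a zero. Identification again fails. ∎

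### 6.2 Proof of Theorem 2

Write $M^k(g)=\mathbb E\widehat M^k(g)$. Its entries are of order $m$, uniformly on $[-B,B]^p$.

**Lemma 3.** *If $\epsilon_0$ is sufficiently small in terms of $B,q,D_0$, then for all $g\in[-B,B]^p$,*
$$\max_k|\psi(M^k(\gamma))|\le C/n,\qquad \max_k|\psi(M^k(g))|\ge c\|g-\gamma\|_\infty-C/n.$$

*Proof.* Put $h=\gamma-g$ and take any $k$ with $|h_k|=\|h\|_\infty$. The terms $L_{ii}$ form a fraction $O(1/n)$ of a diagonal block sum of $L$. Assumption 2 therefore gives
$$M^k_{ab}(g)=(\bar x_a\bar y_b+\bar x_b\bar y_a)\exp(h_kD^k_{ab}+\epsilon_{ab}),\qquad|\epsilon_{ab}|\le\epsilon_0|h_k|+C/n.$$
Here $|\eta_a|\le\tanh2B$, and our labeling gives $\ell_2,\ell_3\ge D_0/2$. By (8), $|F(h_k,\eta)|\ge c_1|h_k|$. When $\max|\epsilon_{ab}|\le1$, the ratios in (2) are bounded, so
$$|\psi(M^k(g))-F(h_k,\eta)|\le C_1\max|\epsilon_{ab}|.$$
The constants $c_1,C_1$ depend only on $B,q,D_0$. Taking $\epsilon_0=\min\{c_1/(2C_1),1/(4B)\}$ proves the second claim. For the first, $h=0$, every $k$ may be used, and $F(0,\eta)=0$. ∎

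Expand $e^{-Z_{ij}^\top g}$ in powers of $g$. For a multi-index $\nu$, the coefficient of $g^\nu$ in $\widehat M^k_{ab}(g)-M^k_{ab}(g)$ is centered, with standard deviation at most $Cm^{1/2}q^{|\nu|}/\nu!$. Summing over $\nu$ gives
$$\mathbb E\sup_g|\widehat M^k_{ab}(g)-M^k_{ab}(g)|\le Ce^{pqB}m^{1/2}.$$
The upper bound is trivial for bounded $m$, so we may take $m$ large. Then
$$\sup_g\max_k|\psi(\widehat M^k(g))-\psi(M^k(g))|=O_p(m^{-1/2}).$$
The definition of $\widehat\gamma$ and Lemma 3 give $\|\widehat\gamma-\gamma\|_\infty=O_p(m^{-1/2}+n^{-1})$, and $n^{-1}\le m^{-1/2}$.

For the lower bound, take $\alpha=\beta=0$ and compare $\gamma=0$ with $\gamma=cm^{-1/2}e_1$. By (6), the divergence between the laws of the directed networks is at most $Cc^2$. The two-point method applies for small $c$, and it also applies to $W$, which is a function of the directed network. ∎

### 6.3 Proof of Theorem 3(a)

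The error is bounded because of truncation, so we may again take $m$ large. Let $\bar\Lambda=\Lambda+\mathrm{diag}(L_{ii})$. For $U\in\{W,W',W''\}$ and fixed vectors $b,b'$,
$$\mathbb E\{b^\top(U-\bar\Lambda)b'\}^2\le C\rho\|b\|^2\|b'\|^2.\tag{10}$$
Indeed, the variance satisfies this bound, and the squared bias satisfies it with $\rho^2$ in place of $\rho$.

We also have $|b^\top\bar\Lambda b'|\le Cd\|b\|\|b'\|$ and $u_1^\top\bar\Lambda u_1\ge cd\|u_1\|^2$. Since $\rho^{1/2}/d=m^{-1/2}$ is small, applying (10) to the four bilinear forms in $S_U$ gives
$$S_U(b,b')=S_{\bar\Lambda}(b,b')+O_p(\rho^{1/2}\|b\|\|b'\|).\tag{11}$$

Apply Lemma 2 with $u=u_1$. Let $\bar t$ equal $t$ on $A_1$ and zero elsewhere, and put $\xi=e^\varphi t^\top u_2$ and $\lambda=\|\bar t\|^2$. On $\Theta_\tau$,
$$\xi^2\lesssim m,\qquad\lambda\gtrsim d\tau^2.\tag{12}$$
For $b$ supported on $A_1$, Lemma 2 gives
$$S_{\bar\Lambda}(b,b)=(t^\top b)^2,\qquad S_{\bar\Lambda}(b,u_2)=\xi\,t^\top b.\tag{13}$$
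Together with (10), it also gives
$$T_{12}^2/T_{11}-e^{2\varphi}T_{22}=\xi^2+O_p(m^{1/2}).\tag{14}$$
It remains to show that the subtracted term in (5) estimates $\xi^2$.

*The first half of the data.* By linearity, $f^\top\bar t=S_{W'}(\bar t,u_2)$. Hence (11) and (13) give the first of the bounds
$$f^\top\bar t=\xi\lambda+O_p((d\lambda)^{1/2}),\qquad\|f-\xi\bar t\|=O_p(m^{1/2}).\tag{15}$$
For the second, $f$ is the restriction to $A_1$ of
$$\frac{u_1^\top W'u_2}{u_1^\top W'u_1}W'u_1-W'u_2,$$
and $\xi\bar t$ is the same expression with $\bar\Lambda$ in place of $W'$. Summing (10) over coordinate vectors gives $\|(W'-\bar\Lambda)u_a\|=O_p(m^{1/2})$. The scalar ratio has error $O_p(m^{-1/2})$, and $\|\bar\Lambda u_1\|\lesssim dn^{1/2}\le m$. This proves (15).

*The second half.* Put $\omega=t^\top v$. Since $v$ is independent of $W''$,
$$S_{W''}(v,u_2)=\xi\omega+O_p(d^{1/2}),\qquad S_{W''}(v,v)=\omega^2+O_p(\rho^{1/2}).\tag{16}$$
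Fix an event of probability as close to one as desired on which $T_{ab}\asymp m$ and (14)–(16) hold with a constant $C_*$. Constants below may depend on $C_*$.

Let $R=|S_{W''}(v,v)|+T_{11}^{1/2}/n$. Then $|R-\omega^2|\lesssim\rho^{1/2}$ and $R\gtrsim\rho^{1/2}$, so $R\gtrsim\omega^2+\rho^{1/2}$. Since $d=(m\rho)^{1/2}$,
$$|S_{W''}(v,u_2)^2-\xi^2R|\lesssim|\xi\omega|d^{1/2}+d+\xi^2\rho^{1/2}\lesssim m^{1/2}(\omega^2+\rho^{1/2})+\xi^2\rho^{1/2}.$$
Dividing by $R$ and using (14), we obtain
$$m|\widehat\varphi-\varphi|\lesssim m^{1/2}+\frac{\xi^2\rho^{1/2}}{\omega^2+\rho^{1/2}}.\tag{17}$$

If $\xi^2\lambda\le4C_*^2d$, the last term is at most $\xi^2\lesssim\tau^{-2}$. Otherwise (15) gives $|f^\top\bar t|\ge|\xi|\lambda/2$ and $\|f\|^2\lesssim\xi^2\lambda+m$. Thus $\omega^2\gtrsim\xi^2\lambda^2/(\xi^2\lambda+m)$. By (12), the last term in (17) is then at most a constant times
$$\rho^{1/2}\left(\frac{\xi^2}\lambda+\frac m{\lambda^2}\right)\lesssim m^{1/2}\left(\frac1{\tau^2}+\frac1{d\tau^4}\right).$$
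In both cases $|\widehat\varphi-\varphi|\lesssim m^{-1/2}(\tau^{-2}+d^{-1}\tau^{-4})$. This is the claim, because $d=m/n$. ∎

### 6.4 Proof of Theorem 3(b)

We compare the data with observations subject to erasure. This is the information-percolation method of Polyanskiy and Wu (2020); see also Abbe and Boix-Adserà (2020). They use it to bound the recovery of latent labels, and we adapt it to a parameter of the label distribution. The next lemma is a form of the comparison in Section 4 of Polyanskiy and Wu (2020).

**Lemma 4.** *Let $K_+,K_-$ be laws on a countable set with $\chi^2(K_+\|K_-)+\chi^2(K_-\|K_+)\le\pi\le1$. Consider two laws for a pair $(U,\sigma)$ with $\sigma\in\{\pm1\}$. Given $(U,\sigma)$, let $Y$ have law $K_\sigma$, and let $Y^*$ equal $\sigma$ with probability $\pi$ and be blank otherwise. The KL divergence between the two laws of $(U,Y)$ is at most that between the two laws of $(U,Y^*)$.*

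*Proof.* Put $K_b=bK_++(1-b)K_-$. By the chain rule, it suffices to prove
$$\mathrm{KL}(K_b\|K_{b'})\le\pi\,\mathrm{KL}(\mathrm{Ber}(b)\|\mathrm{Ber}(b')).$$
We may assume $0<b'<1$. Both sides and their derivatives in $b$ vanish at $b=b'$. The second derivative of the left side is $\sum(K_+-K_-)^2/K_b\le\pi$. That of the right side is $\pi/\{b(1-b)\}\ge\pi$. ∎

*Step 1: two priors.* Let $G_1\supseteq A_1$ and $G_2\supseteq A_2$ be the two levels of the attribute. Give the nodes of $G_1$ independent uniform signs $\sigma_i$. For $\nu\in[1/2,3/4]$, define $\Delta$ by $\tanh\Delta=1/(2\sqrt\nu)$, and set
$$e^{\alpha_i}=1+2\tau\sqrt\nu\,\sigma_i,\quad e^{\beta_i}=1-2\tau\sqrt\nu\,\sigma_i\quad(i\in G_1),\qquad\alpha_j=-\beta_j=\Delta\quad(j\in G_2).$$
Let $\gamma_k=-\log\cosh\Delta=\frac12\log\{1-1/(4\nu)\}$, and let the other coefficients be zero.

All these parameters lie in $[-1,1]$. If $\bar\sigma$ is the mean sign on $A_1$, then $\mathrm{sd}_{A_1}(\delta)^2\ge2\tau^2(1-\bar\sigma^2)$. So the parameter lies in $\Theta_\tau$ with probability at least $1-2/|A_1|$. The means are
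$$\Lambda_{ij}=\begin{cases}2\rho(1-4\tau^2\nu\sigma_i\sigma_j),&i,j\in G_1,\\2\rho(1-\tau\sigma_i),&i\in G_1,\ j\in G_2,\\2\rho,&i,j\in G_2.\end{cases}\tag{18}$$

Let $P_\nu$ be the law of $W$ averaged over the signs. Take $\nu_0=1/2$ and $\nu_1=1/2+\epsilon$, where $\epsilon=c_2r$. The two values of $\gamma_k$ differ by at least $c\epsilon$. By the two-point method, it suffices to show that $\mathrm{TV}(P_{\nu_0},P_{\nu_1})\le1/4$ for a small constant $c_2$.

Let $c_3\le1$ be a small constant, chosen before $c_2$. If $d\tau^2\ge c_3$, then $r\le(1+c_3^{-1})\tau^{-2}m^{-1/2}$. Conditioning on the signs and using (6) gives $\mathrm{KL}(P_{\nu_0}\|P_{\nu_1})\le Cm\tau^4\epsilon^2$, which suffices. From now on we assume $d\tau^2<c_3$, so that
$$r\le2(nd^3\tau^8)^{-1/2}.\tag{19}$$

*Step 2: moving $\nu$ into the labels.* For pairs in $G_1$, take independent signs $\zeta_{ij}$ with mean $\nu$, and put $\sigma_{ij}=\zeta_{ij}\sigma_i\sigma_j$. Let $Q_\nu$ be the law obtained by replacing $\nu\sigma_i\sigma_j$ with $\sigma_{ij}$ in (18).

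Given the node signs, this replaces a Poisson law of mean $\bar V\asymp\rho$ by a Poisson mixture. Its random mean $V$ satisfies $\mathbb EV=\bar V$ and $|V-\bar V|\le C\rho\tau^2$. With $V'$ an independent copy of $V$, the $\chi^2$ divergence of the mixture from the Poisson law is
$$\mathbb E\exp\{(V-\bar V)(V'-\bar V)/\bar V\}-1\le C\rho^2\tau^8,$$
because the exponent is centered and is $O(\rho\tau^4)$. Summing over pairs and averaging over node signs gives
$$\mathrm{KL}(Q_\nu\|P_\nu)\le Cd^2\tau^8\le Cc_3^2.\tag{20}$$

*Step 3: erasures.* Under $Q_\nu$, the weights within $G_2$ carry no information. The other data are outputs of independent channels that do not depend on $\nu$. One type maps $\sigma_i$ to $(w_{ij})_{j\in G_2}$, and the other maps $\sigma_{ij}$ to $w_{ij}$. By (6), they satisfy the condition of Lemma 4 with
$$\pi_1=Cd\tau^2,\qquad\pi_2=C\rho\tau^4,$$
respectively. For small $c_3$, we have $\pi_1\le1$ and $n\pi_2\le1/2$.

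Apply Lemma 4 to one channel at a time, with $U$ the outputs of all the others. It follows that $\mathrm{KL}(Q_{\nu_0}\|Q_{\nu_1})$ is at most the divergence in the experiment that independently reveals each $\sigma_i$ with probability $\pi_1$ and each $\sigma_{ij}$ with probability $\pi_2$.

*Step 4: only cycles are informative.* Form a graph $H$ on $G_1\cup\{0\}$. A revealed $\sigma_i$ labels an edge $0i$, and a revealed $\sigma_{ij}$ labels an edge $ij$. The unlabeled graph is independent of all signs, and its law does not depend on $\nu$. Condition on it.

Deleting a bridge splits its component into two parts, at least one of which avoids vertex $0$. Flipping all node signs in that part preserves their law and changes only the label of the bridge. Hence the bridge labels are independent uniform signs, independent of the other labels, for every $\nu$.

Let $N_H$ be the number of edges within $G_1$ that lie on a cycle of $H$. The remaining labels are functions of the node signs and of $N_H$ variables $\zeta_{ij}$. By data processing, their divergence is at most $C\epsilon^2N_H$. Counting cycles through $0$ and cycles avoiding $0$ separately gives
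$$\mathbb EN_H\le\sum_{l\ge1}l\,n^{l+1}\pi_1^2\pi_2^l+\sum_{l\ge3}(n\pi_2)^l\le4n^2\pi_1^2\pi_2+2(n\pi_2)^3\le Cnd^3\tau^8.$$
By (19), $\mathrm{KL}(Q_{\nu_0}\|Q_{\nu_1})\le Cc_2^2$. Together with (20) and Pinsker's inequality, this yields $\mathrm{TV}(P_{\nu_0},P_{\nu_1})\le C(c_2+c_3)$. This is at most $1/4$ for small $c_3$ and $c_2$. ∎

### 6.5 Proof of Theorem 4

*Upper bound.* If $d\tau^4\le1$, use $\widehat\delta=0$. Otherwise we use a local entropy argument in the manner of Le Cam (1973) and Birgé (1983). Let $\varepsilon=C_2d^{1/2}$ with $C_2$ large. Let $\mathcal N$ be a maximal $\varepsilon$-separated subset of $\{\Lambda(\theta):\theta\in\Theta\}$ in Frobenius norm, and let $\widetilde\Lambda=\Lambda(\widetilde\theta)$ maximize the likelihood over $\mathcal N$.

We first show that a ball of radius $j\varepsilon$, $j\ge1$, contains at most $(Cj)^{Cn}$ points of $\mathcal N$. Divide $[-B,B]^p$ into at most $(Cn)^p$ cubes of side $1/n$. If $\gamma,\gamma'$ lie in one cube, then
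$$c\|L-L'\|_F-Cd^{1/2}\le\|\Lambda-\Lambda'\|_F\le C\|L-L'\|_F+Cd^{1/2}.$$
The error terms cover the diagonal and the change in $\gamma$. Thus the matrices $L$ of the net points from one ball and one cube are $c\varepsilon$-separated and have diameter at most $Cj\varepsilon$.

After one of these matrices is subtracted, each has rank at most four. Each is then $UV^\top$ with $U,V\in\mathbb R^{n\times4}$, $\|U\|_F\le2$ and $\|V\|_F\le Cj\varepsilon$. Covering these two Euclidean balls bounds their number by $(Cj)^{8n}$. Summing over the cubes proves the claim.

Some net point lies within $\varepsilon$ of the true $\Lambda$. Its log-likelihood ratio against $\Lambda$ has mean at least $-Cn$ and variance at most $Cn$. For any $\Lambda'$, the square root of the likelihood ratio has expectation
$$\exp\Big\{-\tfrac12\sum_{i<j}\big(\Lambda_{ij}'^{\,1/2}-\Lambda_{ij}^{1/2}\big)^2\Big\}\le\exp(-c\|\Lambda'-\Lambda\|_F^2/\rho).$$
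Chebyshev's and Markov's inequalities and a union bound over shells give
$$\mathbb P(\|\widetilde\Lambda-\Lambda\|_F\ge j_0\varepsilon)\le C/n+\sum_{j\ge j_0}(Cj)^{Cn}e^{Cn-cj^2n}.$$
This tends to zero for a large constant $j_0$. We work on the complementary event.

The matrices $M^k(\widetilde\gamma)$ computed from $\Lambda$ and from $\widetilde\Lambda$ differ entrywise by at most $Cnd^{1/2}=Cmd^{-1/2}$. Lemma 3, applied at both $\theta$ and $\widetilde\theta$, gives $\|\widetilde\gamma-\gamma\|_\infty\lesssim d^{-1/2}$. Since $\|L\|_F\lesssim d$, it follows that $\|\widetilde L-L\|_F\lesssim d^{1/2}$.

Apply Lemma 2 with $u=\mathbf 1$ to both matrices. The formula for $s$ gives $\|\widetilde s-s\|\lesssim d^{-1/2}\|\widetilde L-L\|_F\lesssim1$. Since $\|s\|,\|\widetilde s\|\lesssim d^{1/2}$, we get $\|\widetilde t\,\widetilde t^\top-tt^\top\|_F\lesssim d^{1/2}$. Reversing $\widetilde\delta$ if necessary, assume $\widetilde t^\top t\ge0$. Then
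$$\|\widetilde t\,\widetilde t^\top-tt^\top\|_F^2\ge\tfrac12\|\widetilde t-t\|^2\|\widetilde t+t\|^2\ge\tfrac12\|\widetilde t-t\|^2\|t\|^2.$$
As $\|t\|^2\gtrsim d\tau^2$, we obtain $\|\widetilde t-t\|\lesssim\tau^{-1}$. Finally, $\delta_i-\delta_0=\operatorname{artanh}(t_i/s_i)$, where $s_i\asymp\rho^{1/2}$ and $|t_i/s_i|\le\tanh2B$, and likewise for $\widetilde\delta$. Therefore
$$\mathrm{sd}(\widetilde\delta-\delta)\lesssim d^{-1/2}(\|\widetilde t-t\|+\|\widetilde s-s\|)\lesssim\tau^{-1}d^{-1/2}.$$

*Lower bound.* Let $\delta^0$ have entries $\pm3\tau/2$ in as equal numbers as possible. Put $\epsilon=c_4\min\{\tau,\tau^{-1}d^{-1/2}\}$ with $c_4$ small. The Varshamov–Gilbert bound gives $e^{cn}$ vectors $b\in\{0,1\}^n$, supported on the first $\lfloor n/2\rfloor$ coordinates, at mutual Hamming distance at least $cn$. Take $\gamma=0$ and $\alpha=-\beta=\delta^0+\epsilon b$.

These parameters satisfy $\tau\le\mathrm{sd}(\delta)\le2\tau$. Their mutual losses are at least $c\epsilon$, because $\mathrm{sd}(b-b')^2\ge\|b-b'\|^2/(2n)$ and the sum of any two imbalance vectors has standard deviation at least $2\tau$. Their means $2\rho\cosh(\delta_i-\delta_j)$ differ by at most $C\rho\tau\epsilon$. By (6), their mutual divergences are at most $Cm\tau^2\epsilon^2\le Cc_4^2n$. Fano's inequality completes the proof. ∎
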